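# The Price of Not Watching in Time Critical Disinformation Influence Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—One responder watches disinformation spread in real time and launches k counter sources wherever and whenever she likes after detection. Another never sees the cascade and launches ⌈ck⌉ sources at the moment of detection. If the first saves an expected fraction p of the users, how much can the second save? We determine the exact worst case in the continuous-time multiple campaign diffusion model, where transmission times are independent across edges and shared by the two campaigns. For exponential times the answer is p − (1 − e^(−cp))/c. With equal budgets, this tends to 1/e as p → 1. We then solve the problem for every continuous transmission law, rescaled by arbitrary edge rates. The same formula holds if the law is "new better than used", and for every other law the answer is zero. In the first case, a polynomial time sampling algorithm attains the formula up to an arbitrarily small additive error.**

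*Keywords—social networks; competing campaigns; disinformation; adaptivity; new better than used distributions*

## I. INTRODUCTION

Luo, Cui, Zheng and Zeng [1] studied how to choose the sources of a counter campaign when disinformation is detected after a delay and must be limited before a deadline. Their responder knows the network, the transmission rates, the adversarial sources and the delay. However, she never looks at who has actually been infected, and she spends her whole budget at once. A platform could instead monitor the cascade and keep sources in reserve. It is natural to ask how much is lost by not doing so.

In this work, we show that the worst-case answer depends on a single property of the transmission law. A law with survival function $\bar F=1-F$ is *new better than used* (NBU) [2] if

$$\bar F(a+b)\le \bar F(a)\bar F(b)\quad\text{for all }a,b\ge0. \tag{1}$$

In words, having already waited for a message does not make a further long wait more likely. The exponential law used in [1] satisfies (1) with equality. The Rayleigh law is also NBU. Since (1) forces an exponentially bounded tail, Pareto and log-normal laws are not.

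Suppose that a watching responder with $k$ sources saves an expected fraction $p$ of the users. Under an NBU law, some fixed set of $\lceil ck\rceil$ sources saves an expected fraction of at least

$$\Psi_c(p)=\int_0^p(1-e^{-cz})\,dz=p-\frac{1-e^{-cp}}{c}. \tag{2}$$

Thus $\lceil k/\varepsilon\rceil$ fixed sources replace all monitoring, up to an $\varepsilon$ fraction of the users, whatever the network, delay and deadline. We prove that (2) is best possible for all $0<p<1$ and $c>0$. Under any continuous law that is not NBU, there are networks where watching saves almost everyone and $c$ times as many fixed sources save almost no one. The extremal networks are directed and very large, and their rates are widely separated.

Section II discusses related work. Sections III and IV define the model and the problem, and Section V proves the classification. Sections VI and VII give algorithms. Section VIII treats unknown adversarial sources, and Section IX concludes.

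## II. RELATED WORK

Kempe et al. [3] analyzed greedy influence maximization through submodularity. Bharathi et al. [4] considered competing cascades, and Budak et al. [5] used a counter campaign to limit misinformation. Luo et al. [1] built on the continuous-time model of Gomez-Rodriguez et al. [6] and obtained a $(1-1/e)$ approximation. These guarantees compare one fixed set with another. Shi et al. [7] designed observation-based policies for influence blocking.

The value of observation is usually measured by a ratio, the adaptivity gap. Asadpour and Nazerzadeh [8] showed that it is $e/(e-1)$ for monotone submodular functions of independent items under a matroid constraint. Correa et al. [9] bounded it by a constant for spreading a single rumor in a homogeneous population in continuous time. For one independent cascade with full-adoption feedback, de Azevedo and Hennebelle [10] recently proved an $O(\log n/\log\log n)$ upper bound and a $(3+\sqrt5)/2$ lower bound. These results involve no race between campaigns. In our problem the ratio is unbounded even with any constant multiple of the budget, since $\Psi_c(p)\sim cp^2/2$ as $p\to0$. We therefore determine the whole curve.

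Several of our tools have precedents. Sampling from the selection frequencies of an adaptive policy is standard, and trying many independent gadgets until success is a standard source of gaps [8]. Parallel copies with shared sources also appear in [10]. The counting step in Lemma 1 resembles the argument for stable lotteries by Cheng et al. [11]. Section VII combines reverse sampling [12] with Dughmi's concave rounding [13]. To our knowledge, the curve (2) and the NBU dichotomy are new for this problem.

## III. DIFFUSION MODEL

### A. Pairwise Transmission Function

Let $G=(V,E)$ be a directed network with $n$ nodes. Throughout, $F$ is a continuous distribution function with $F(0)=0$. Edge $e$ has a rate $\alpha_e>0$ and a transmission time $\tau_e=\xi_e/\alpha_e$, where the $\xi_e$ are independent with law $F$. The time $\tau_e$ does not depend on which campaign uses the edge. The model of [1] is the case $F(t)=1-e^{-t}$. We write $D(u,v)$ for the shortest path distance under the lengths $\tau$.

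### B. Competing Campaigns

The adversarial sources $S_A$ become active at time 0 and are detected at time $d>0$. The deadline is $T\ge d$. An active node transmits along all its outgoing edges, and each node permanently joins the first campaign to reach it. Without a response, $v$ is infected at time $L(v)=\min_{u\in S_A}D(u,v)$.

A *placement* $(s,t)$, with $t\ge d$, activates $s$ for the counter campaign at time $t$ if $s$ is still inactive. The adversary wins ties, so a user cannot be recruited at the instant she is seen to be infected. For placements at time $d$, ties have probability zero and the opposite convention of [1] gives the same objective.

We say that $(s,t)$ *saves* $v$ if

$$t+D(s,v)<L(v)\le T. \tag{3}$$

A node with $L(v)\le T$ escapes infection exactly when some placement saves it. Indeed, under (3) it is active before the disinformation can arrive. If (3) fails for every placement, the triangle inequality shows that no node on a shortest adversarial path to $v$ is captured.

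## IV. PROBLEM DEFINITION

A *fixed set* $S$ makes the placements $(s,d)$ for $s\in S$. The expected number of nodes it saves, $\sigma(S)$, is the objective of [1].

A *$k$-policy* $\pi$ observes every activation and every completed transmission as it occurs, and may use private randomness. It makes placements $(s_1,t_1),\dots,(s_k,t_k)$ at stopping times $d\le t_1\le\dots\le t_k\le T$, choosing each $s_i$ from what it has observed. Unused placements are made at time $T$, where they save nobody. We write $\sigma(\pi)$ for the expected number of nodes it saves.

For $0<p<1$ and $c>0$, define

$$\beta_F(p,c)=\inf\ \max_{|S|\le\lceil ck\rceil}\frac{\sigma(S)}{n},$$

where the infimum is over all $(G,\alpha,S_A,d,T,k)$ for which some $k$-policy has $\sigma(\pi)\ge pn$. Theorems 1–3 below together give our main result:

$$\boxed{\ \beta_F(p,c)=\begin{cases}\Psi_c(p)&\text{if }F\text{ is NBU},\\[2pt] 0&\text{otherwise.}\end{cases}\ } \tag{4}$$

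## V. KEY PROBLEM PROPERTIES

We first prove the guarantee for NBU laws. We then describe one family of networks that yields both upper bounds.

### A. Guarantee

Fix a $k$-policy $\pi$ and let $\mu(u)=\sum_i\Pr[s_i=u]$. This is a deterministic measure on $V$ of total mass $k$. Let $v$ be a uniformly random node, independent of everything else, and put

$$H=\{u: d+D(u,v)<L(v)\le T\},\qquad Z=\mu(H).$$

Then $\sigma(S)/n=\Pr[S\cap H\ne\emptyset]$.

**Lemma 1.** If $F$ is NBU, then $\Pr[\pi\text{ saves }v\text{ and }Z\le z]\le z$ for every $z\ge0$.

*Proof.* We prove the bound for each fixed $v$. Fix also an index $i$, and let

$$L_i(w)=\min\Big\{L(w),\ \min_{j<i}\big(t_j+D(s_j,w)\big)\Big\}.$$

The nodes active just before the $i$th placement form the set $A=\{w:L_i(w)\le t_i\}$.

*Step 1: a fresh sample.* Call an edge *untouched* if its tail is outside $A$. An edge $e$ with tail $w\in A$ has age $x_e=t_i-L_i(w)$. Call it *finished* if $\tau_e\le x_e$ and *pending* otherwise.

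Condition on the history up to and including the choice of $(s_i,t_i)$. By the strong Markov property of the process with its ages recorded, the unfinished edges are independent. Untouched edges have their original laws, and each pending edge is conditioned only on $\tau_e>x_e$.

Define new lengths $\tau'$ as follows.

- On an untouched edge, $\tau'_e=\tau_e$.
- On a finished edge, $\tau'_e$ is an independent new draw.
- On a pending edge, (1) says that the residual time $\tau_e-x_e$ is stochastically at most a new draw. By quantile coupling, take $\tau'_e\ge\tau_e-x_e$ with the original law of $\tau_e$.

Given the history, $\tau'$ has the unconditional law of $\tau$. In particular, it is independent of $s_i$. Let $D'$ denote distance under $\tau'$.

*Step 2: comparison.* Let $E_i$ be the event that $i$ is the smallest index whose placement saves $v$. We claim that on $E_i$,

$$\{u:D'(u,v)\le D'(s_i,v)\}\subseteq H. \tag{5}$$

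On this event,

$$t_i+D(s_i,v)<L(v)=L_i(v), \tag{6}$$

so $v\notin A$. A $\tau$-shortest path from $s_i$ to $v$ avoids $A$, because a node $w\in A$ on it would give $L_i(v)\le L_i(w)+D(w,v)\le t_i+D(s_i,v)$. Its edges are thus untouched, and $D'(s_i,v)\le D(s_i,v)$.

Now let $D'(u,v)\le D'(s_i,v)$, and let $P$ be a $\tau'$-shortest path from $u$ to $v$. Suppose that $P$ meets $A$, and let $e$ be its edge leaving its last node in $A$. The head of $e$ is inactive, so $e$ is pending and completes by time $t_i+\tau'_e$. All later edges of $P$ are untouched. Hence

$$L_i(v)\le t_i+D'(u,v)\le t_i+D(s_i,v),$$

contradicting (6). So $P$ avoids $A$, and $D(u,v)\le D'(u,v)\le D(s_i,v)$. Since $d\le t_i$, we get $u\in H$.

*Step 3: counting.* Put $\rho(s)=\mu\{u:D(u,v)\le D(s,v)\}$, and define $\rho'$ likewise from $D'$. By (5), $Z\ge\rho'(s_i)$ on $E_i$. Step 1 then gives

$$\Pr[E_i,\ Z\le z]\le\Pr[\rho'(s_i)\le z]=\sum_s\Pr[s_i=s]\,\Pr[\rho(s)\le z].$$

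Summing over $i$ bounds the probability in the lemma by $\mathbb E\,\mu\{s:\rho(s)\le z\}$. If this set is nonempty, let $s^*$ be a member maximizing $D(s^*,v)$. The set then has measure at most $\rho(s^*)\le z$. ∎

We use the lemma in an integrated form. Let $B$ be an event of probability $q$ on which $\pi$ saves $v$. Let $h$ be nondecreasing and continuously differentiable on $[0,k]$, with $h(0)=0$. Since $\Pr[B,Z>z]\ge q-z$,

$$\mathbb E[h(Z)\mathbf 1_B]\ge\int_0^q h'(z)(q-z)\,dz=\int_0^q h(z)\,dz. \tag{7}$$

**Theorem 1.** Let $F$ be NBU and let $\pi$ be a $k$-policy with $\sigma(\pi)\ge pn$. If $S$ consists of $K$ independent draws from $\mu/k$, then $\mathbb E\,\sigma(S)\ge n\Psi_{K/k}(p)$. In particular, $\beta_F(p,c)\ge\Psi_c(p)$.

*Proof.* Given $H$, the set $S$ meets it with probability $1-(1-Z/k)^K\ge1-e^{-KZ/k}$. Apply (7) with $h(z)=1-e^{-Kz/k}$ and $B=\{\pi\text{ saves }v\}$. Finally, $\Psi_c(p)$ is increasing in both $c$ and $p$. ∎

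### B. Ladder Networks

We first show that any law can imitate a deterministic delay.

**Lemma 2.** For all $t,\delta>0$, there is a two-terminal network of internally disjoint directed paths whose passage time is within $\delta$ of $t$ with probability at least $1-\delta$.

*Proof.* Let $\Sigma_J$ be a sum of $J$ independent draws from $F$. Cramér's theorem [14, Sec. 2.2], which needs no moment assumption, gives

$$\frac1J\ln\Pr[\Sigma_J\le Jx]\to-I(x),\qquad I(x)=\sup_{\theta\ge0}\big(-\theta x-\ln\mathbb Ee^{-\theta\xi}\big).$$

The function $I$ is convex and nonincreasing, and it tends to 0 at infinity. It is finite and positive on the nonempty interval $(\operatorname{ess\,inf}\xi,\mathbb E\xi)$, and is therefore strictly decreasing there.

Fix $x$ in this interval. Take $\lceil e^{JI(x)}\rceil$ paths of $J$ edges, all of rate $Jx/t$. For $x'<x<x''$ in the interval, the expected number of paths of length at most $tx'/x$ tends to 0, while that of length at most $tx''/x$ tends to infinity. The paths are independent, so their minimum length tends to $t$ in probability. ∎

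We call such a network a *link of length $t$*. Our construction has positive integer parameters $M,N,r,w_1,\dots,w_M$, reals $a\ge0$ and $b>0$, and thresholds $q_j>0$ for $j$ in a set $\mathcal J\subseteq\{1,\dots,M\}$. With these fixed, a scale $\Lambda$ tends to infinity. Put

$$d=\Lambda^{2M+2},\qquad \theta_i=d+a\Lambda^{2i}+\Lambda^{2i-1}.$$

There is one adversarial source, which feeds $N$ disjoint *ladders*. Each ladder has *gates* $g_0,\dots,g_M$, connected as follows.

- A link of length $d$ leads from the source to $g_0$.
- There are $r$ parallel routes from $g_{i-1}$ to $g_i$. Each is an edge of rate $\Lambda^{-2i}$ followed by a link of length 1. Let $Y_i$ be the minimum of the variables $\xi$ of these $r$ edges.
- For $j\in\mathcal J$, a *side route* leads from the source to $g_j$. It is a link of length $d-q_j\Lambda^{2j+1}$ followed by an edge of rate $\Lambda^{-2j-1}$, whose variable we call $\zeta_j$.
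- The gate $g_M$ has edges of rate 1 to $W$ leaves.

Let $X$ be the largest $j\in\mathcal J$ with $\zeta_j<q_j$, or 0 if there is none. The variables $X,Y_1,\dots,Y_M$ are independent within and across ladders, and their laws do not depend on $\Lambda$.

For each $1\le i\le M$ and each nonempty set $Q$ of at most $w_i$ ladders, we add a *hub*. It has no incoming edge, and has a separate link of length $b\Lambda^{2i}$ to gate $i$ of each ladder in $Q$. We say that it *serves* these gates.

Choose the links so that, with probability at least $1-1/\Lambda$, all are within 1 of their lengths. Then choose $W$ so that the leaves form at least a $1-1/\Lambda$ fraction of the nodes. Finally, choose $T>\theta_M$ so that, with probability at least $1-1/\Lambda$, all leaves have $L\le T$. A placement *wins* a ladder if it saves all its leaves.

**Lemma 3.** With probability $1-o(1)$ as $\Lambda\to\infty$, the following hold in every ladder.

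1. $X$ is the largest $j\ge1$ with $L(g_j)\le d$, or 0 if there is none.
2. For $i>X$, we have $L(g_{i-1})<\theta_i$. Moreover, $L(g_i)>\theta_i$ if and only if $Y_i>a$.
3. A hub serving gate $i$ wins the ladder if $i>X$ and it reaches $g_i$ before time $L(g_i)$. Otherwise it saves no leaf of the ladder. For $i>X$, it wins when placed at time $d$ if and only if $Y_i>b$, and when placed at time $\theta_i$ if and only if $Y_i>a+b$.

*Proof.* Almost surely $Y_i\notin\{0,a,b,a+b\}$ and $\zeta_j\ne q_j$. Fix such values, assume that the links are accurate and that all leaves have $L\le T$, and let $\Lambda$ be large.

The disinformation reaches $g_0$ at time $d+O(1)$. The side route to $g_j$ takes time $d+(\zeta_j-q_j)\Lambda^{2j+1}+O(1)$, and the step into $g_i$ takes time $Y_i\Lambda^{2i}+O(1)$. Hence the fastest route entering the ladder before $g_i$ reaches $g_i$ at time $d+Y_i\Lambda^{2i}+O(\Lambda^{2i-1})$. For $i>X$, the side route to $g_i$, if present, is slower than this. Therefore, for $i>X$,

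$$L(g_i)=d+Y_i\Lambda^{2i}+O(\Lambda^{2i-1}),\qquad L(g_M)=L(g_i)+D(g_i,g_M). \tag{8}$$

Also, $L(g_X)<d$ when $X\ge1$. Claims 1 and 2 follow.

If $i\le X$, every path from the hub to the leaves passes through $g_X$, which is infected before time $d$. If $i>X$, the second identity in (8) shows that the race for the leaves is decided at $g_i$. The two placements reach $g_i$ at times $d+b\Lambda^{2i}+O(1)$ and $d+(a+b)\Lambda^{2i}+O(\Lambda^{2i-1})$. Comparing these with (8) proves claim 3. ∎

A policy *tries* a collection of $N_i$ ladders at gate $i$ by splitting them into groups of at most $w_i$ and placing the corresponding hubs at time $\theta_i$. This takes at most

$$M+\sum_i N_i/w_i \tag{9}$$

placements in total. On the event of Lemma 3, the policy learns $X$ at time $d$, and by time $\theta_i$ it has seen the outcomes of its earlier tries. Our policies stop if their budget runs out.

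Now consider a fixed set $S$ of size at most $K$. Placing the adversarial source saves nobody, and any other node that is not a hub reaches the leaves of at most one ladder. Thus, uniformly in $S$,

$$\frac{\sigma(S)}n\le\frac KN+\frac1N\sum_{\text{ladders}}\Pr\big[\text{some gate }i>X\text{ served by }S\text{ has }Y_i>b\big]+o(1). \tag{10}$$

### C. Tightness

**Theorem 2.** For every $F$, $0<p<1$ and $c>0$, we have $\beta_F(p,c)\le\Psi_c(p)$.

*Proof.* Take positive integers $\ell,m,\kappa$ and $\eta\in(0,1)$. Set $M=\ell m$, $r=1$ and $a=0$, and choose $b$ with $\bar F(b)=\eta$. For $1\le y\le\ell$, *block* $y$ consists of gates $(y-1)m+1,\dots,ym$.

Let $\mathcal J=\{m,2m,\dots,\ell m\}$, with $F(q_{ym})=1/(y+1)$ for $y<\ell$ and $F(q_{\ell m})=1-p$. For integers $0\le x<\ell$,

$$\Pr[X\le xm]=p\prod_{y=x+1}^{\ell-1}\frac y{y+1}=\frac{p(x+1)}\ell,$$

so $\Pr[X=xm]=p/\ell$.

Late gates are more valuable to a fixed set than early ones. We offset this by making the capacity of a hub inversely proportional to the marginal value of its gates. Define the concave function

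$$\Phi(z_1,\dots,z_\ell)=\frac p\ell\sum_{x=0}^{\ell-1}\Big(1-\exp\Big(-\sum_{y>x}z_y\Big)\Big).$$

Let $z^*=(cp/\ell,\dots,cp/\ell)$, $\gamma=\nabla\Phi(z^*)$ and $\Gamma=(p/\ell)\sum_y\gamma_y$. Then $0<\gamma_y\le1$, $0<\Gamma\le1$ and $\gamma\cdot z^*=c\Gamma$. Set

$$w_i=\Big\lfloor\frac{N\Gamma}{\kappa\eta\gamma_y}\Big\rfloor\ \text{ for }i\text{ in block }y,\qquad k=\kappa+M+1,\qquad K=\lceil ck\rceil.$$

*The policy.* In a ladder with $X=(y-1)m$, where $y\le\ell$, try the gates of block $y$ in order until one try wins. Each try wins with probability $\eta$. A ladder is therefore won with probability $p(1-(1-\eta)^m)$, and its expected number of tries in block $y$ is at most $p/(\ell\eta)$. By the law of large numbers, with probability tending to 1 as $N\to\infty$, the count (9) is at most

$$M+1+\sum_y\frac p{\ell\eta}\cdot\frac{\kappa\eta\gamma_y}\Gamma=k.$$

*Fixed sets.* Put $\lambda=-\ln(1-\eta)$. For a given ladder, let $z_y$ be $\lambda$ times the number of its gates in block $y$ served by $S$. Its probability in (10) equals $\Phi(z)$, and concavity gives

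$$\Phi(z)\le\Phi(z^*)+\gamma\cdot z-c\Gamma.$$

One hub adds at most $N\Gamma\lambda/(\kappa\eta)$ to the sum of $\gamma\cdot z$ over all ladders. Hence

$$\frac{\sigma(S)}n\le\Phi(z^*)+\Gamma\Big(\frac{K\lambda}{\kappa\eta}-c\Big)+\frac KN+o(1).$$

*Choice of parameters.* The value $\Phi(z^*)=\frac p\ell\sum_{j=1}^\ell(1-e^{-cpj/\ell})$ is a Riemann sum for $\Psi_c(p)$. Given $\varepsilon>0$, first take $\ell$ large. Next take $\eta$ small, so that $\lambda/\eta$ is close to 1, and $m$ large, so that $(1-\eta)^m$ is small. Then take $\kappa$ large, so that $K/\kappa$ is close to $c$. Finally take $N$ and then $\Lambda$ large.

The policy now saves at least $(p-\varepsilon)n$, while every fixed set of size at most $K$ saves at most $(\Psi_c(p)+\varepsilon)n$. Apply this with $p+\varepsilon$ in place of $p$ and let $\varepsilon\to0$. ∎

### D. Collapse

**Theorem 3.** If $F$ is not NBU, then $\beta_F(p,c)=0$ for all $0<p<1$ and $c>0$.

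*Proof.* Choose $a,b$ violating (1). Both are positive, and $\bar F(a+b)>0$. Put

$$\eta=\Pr[Y_i>b]=\bar F(b)^r,\qquad \eta'=\Pr[Y_i>a+b\mid Y_i>a]=\Big(\frac{\bar F(a+b)}{\bar F(a)}\Big)^r.$$

Given $\varepsilon>0$, choose $r$ with $\eta/\eta'\le\varepsilon$, and then $M$ with $(1-\bar F(a+b)^r)^M\le\varepsilon$. Let $\mathcal J=\emptyset$, so that $X=0$. Set $w_i=\lfloor N/(M\eta')\rfloor$, $k=3M$ and $K=\lceil ck\rceil$.

At time $\theta_i$, the policy tries every ladder that is not yet won and whose gate $i$ is still inactive. By Lemma 3, it wins each ladder in which some $Y_i$ exceeds $a+b$. This event has probability at least $1-\varepsilon$.

Each try wins with conditional probability $\eta'$, and a ladder has at most one winning try. Its expected number of tries is therefore at most $1/\eta'$. By the law of large numbers, (9) is at most $3M$ with probability tending to 1 as $N\to\infty$. For large $N$ and then large $\Lambda$, the policy saves at least $(1-2\varepsilon)n$.

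For a fixed set of size at most $K$, (10) and a union bound give

$$\frac{\sigma(S)}n\le\frac KN+\frac{K\eta}{M\eta'}+o(1)\le(3c+2)\varepsilon$$

for large $N$ and $\Lambda$. Let $\varepsilon\to0$. ∎

This proves (4). The exponential law lies on the boundary of the dichotomy. For the Weibull laws $\bar F(t)=e^{-t^\nu}$, the value is $\Psi_c(p)$ for every $\nu\ge1$ and zero for every $0<\nu<1$.

## VI. GREEDY ALGORITHM

The algorithm of [1] repeatedly adds the node with the largest marginal gain. Combining its guarantee with Theorem 1 gives the fraction $(1-1/e)\Psi_c(p)$, which stays bounded away from $p$ however large the budget is. Lemma 1 gives a bound that tends to $p$.

**Theorem 4.** Let $F$ be NBU, and suppose that some $k$-policy saves at least $pn$ in expectation. After $K$ steps with exact values of $\sigma$, the greedy set satisfies

$$\frac{\sigma(S)}n\ge\frac{cp^2}{2+cp},\qquad c=K/k.$$

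*Proof.* Let $S_j$ be the set after $j$ steps and let $\Delta_j=p-\sigma(S_j)/n$. We may assume that $\Delta_K>0$. The event that the policy saves $v$ while $S_j\cap H=\emptyset$ has probability at least $\Delta_j$. By (7) with $h(z)=z$, adding a node drawn from $\mu/k$ increases $\sigma/n$ by at least $\Delta_j^2/(2k)$ on average. The greedy choice does at least as well, so

$$\frac1{\Delta_{j+1}}-\frac1{\Delta_j}=\frac{\Delta_j-\Delta_{j+1}}{\Delta_j\Delta_{j+1}}\ge\frac1{2k}.$$

Summing gives $\Delta_K\le 2p/(2+cp)$. ∎

For $c=1$ and $p\to1$, this bound tends to $1/3$, against the optimal $1/e$.

## VII. CONCAVE RELAXATION

The optimal curve can be reached without computing any policy. We assume that a draw from $F$ and an arithmetic operation each take unit time.

**Algorithm 1** Selection of $K\le n$ sources with accuracy $\varepsilon\in(0,1)$.

1. Draw $R=\lceil(K\ln n+\ln(2/\varepsilon))/(2\varepsilon^2)\rceil$ independent copies $H^1,\dots,H^R$ of $H$.
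2. Find a probability vector $y$ on $V$ that maximizes $g(y)=\frac1R\sum_j\big[1-(1-y(H^j))^K\big]$ to within $\varepsilon$.
3. Fix $K$ independent draws from $y$ one at a time, never decreasing the conditional expected number of sets $H^j$ that are hit. Return the resulting set $S$.

**Theorem 5.** Algorithm 1 runs in time polynomial in $n$ and $1/\varepsilon$. If $F$ is NBU, then with probability at least $1-\varepsilon$,

$$\sigma(S)/n\ge\Psi_{K/k}\big(\sigma(\pi)/n\big)-3\varepsilon$$

simultaneously for all $k$ and all $k$-policies $\pi$.

*Proof.* Each copy of $H$ takes two shortest path computations. On the simplex, $g$ is concave with partial derivatives in $[0,K]$, so projected gradient ascent performs step 2 in polynomial time. The conditional expectations in step 3 have the same explicit form as $g$.

There are at most $n^K$ nonempty sets of size at most $K$. By Hoeffding's inequality, with probability at least $1-\varepsilon$, each of them hits a fraction of the $H^j$ within $\varepsilon$ of its value of $\sigma/n$. On this event, Theorem 1 gives $g(\mu/k)\ge\Psi_{K/k}(\sigma(\pi)/n)-\varepsilon$ for every policy. Step 2 loses at most $\varepsilon$, step 3 loses nothing, and passing back to $\sigma$ loses at most $\varepsilon$. ∎

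## VIII. UNKNOWN SOURCES

Luo et al. [1] left open how to respond when the adversarial sources are not known. If the responder may randomize, this further ignorance does not increase her worst-case additive loss.

**Theorem 6.** Let $F$ be NBU, and fix a network with its rates, an integer $k$ and $c>0$. There is a distribution over sets $S$ of size at most $\lceil ck\rceil$ such that, for every $S_A$, $d$, $T$ and $k$-policy $\pi$,

$$\mathbb E\,\sigma(S)\ge\sigma(\pi)-\frac{1-e^{-c}}c\,n.$$

No smaller coefficient of $n$ is valid for all networks and all $k$, even when $S_A$, $d$ and $T$ are known.

*Proof.* Call $(S_A,d,T,\pi)$ a scenario. Take any distribution on a finite family of scenarios. Draw a scenario independently of $\tau$, include it in the history, and let $\mu$ average over this draw as well. The proof of Lemma 1 is unchanged, because the law of $\tau'$ does not depend on the scenario.

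Since $p-\Psi_c(p)\le(1-e^{-c})/c$, the proof of Theorem 1 gives a set satisfying the required inequality on average over the scenario. By the minimax theorem, some distribution over sets satisfies it for every scenario in the finite family. Each scenario imposes a closed condition on a compact simplex of distributions, so one distribution satisfies all the conditions. Optimality follows from Theorem 2 as $p\to1$. ∎

## IX. CONCLUSION

We have determined the worst-case cost of answering disinformation without watching it spread. For independent transmission times shared by both campaigns, every continuous NBU law gives the curve $p-(1-e^{-cp})/c$, and every other continuous law gives zero. In the first case a larger budget replaces monitoring up to a small fraction of the users, and a suitable set can be found efficiently. In the second case no constant multiple of the budget suffices on all networks.

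Two questions remain. First, our extremal networks are directed and have widely separated rates, so the curve may be higher for undirected networks or comparable rates. Second, at equal budgets and as $p\to1$, we have located the worst-case value of the greedy algorithm only between $1/3$ and $1/e$.
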